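# **How Much Pressure Stabilization Does Superconvergence Need? Exact Error Orders for $Q_1$–$Q_1$ Stokes Control on Rectangular Grids**

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rösch and Vexler proved second order convergence of post-processed piecewise constant controls for the Stokes equations, assuming that the state is discretized by a stable or stabilized scheme. We determine how far this assumption can be weakened for the equal order multilinear elements used in their computations. The domain is the unit square or cube, the grid is any quasi-uniform rectangular grid, and the stabilization has a weight $\delta\in[0,1]$. Under their assumption on the kinks of the control, and if zero lies strictly between the bounds, the worst-case $L^2$-error is bounded above and below by multiples of $h^2+\beta^2$. Here $\beta$ is the mean oscillation, on scales up to $h/\sqrt\delta$, of the alternating sums of the squared mesh widths divided by $h$. On uniformly refined rectangular grids no stabilization is needed. On grids with two alternating widths in a fixed ratio, the worst-case error is of exact order $\min(1,h^2/\delta)$, and the unstabilized method fails to converge for fixed smooth data.

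**Key words.** optimal control, Stokes equations, equal order elements, pressure stabilization, superconvergence, lower bounds.

**AMS subject classifications.** 49M25, 65N12, 65N30, 76D07

**1. Introduction.** We study finite element approximations of the problem

$$\text{Minimize }\ \frac12\|v-v_d\|^2+\frac\nu2\|q\|^2 \tag{1.1}$$

subject to

$$-\Delta v+\nabla p=f+q,\quad \nabla\cdot v=0\quad\text{in }\Omega,\qquad v=0\quad\text{on }\partial\Omega, \tag{1.2}$$

and to the componentwise constraints

$$a\le q(x)\le b\quad\text{a.e. in }\Omega. \tag{1.3}$$

Here $\Omega=(0,1)^d$ with $d\in\{2,3\}$, $\nu>0$, $a\le b$ are constant vectors, and $f,v_d\in Q:=L^2(\Omega)^d$. Norms and inner products without subscript are those of $L^2$.

Piecewise constant controls are in general only first order accurate. Meyer and Rösch [11] found that a projection of the discrete adjoint state recovers second order. Rösch and Vexler [13] proved this for (1.1)–(1.3) and a general class of schemes. Nicaise and Sirch [12] treated reduced regularity and nonconforming elements, and Merdon and Wollner [10] studied pressure-robust discretizations of Stokes control problems.

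The analysis in [13] rests on a stability condition for the pressure, called (A4) there. Its conclusions, however, concern only velocities and controls. The computations in [13] use $Q_1$–$Q_1$ elements on rectangular grids, and (A4) is enforced by a stabilization with a free weight. This raises the question of how small the weight may be, and whether it may be zero.

The spurious pressures of the $Q_1$–$Q_1$ pair are classical, see Sani et al. [14], and many remedies are known [1, 2, 5, 8]. For small weights $\delta$, the usual energy and duality arguments bound the velocity error by a multiple of $h^2/\delta$. This says nothing about $\delta=0$. For a different unstable pair, $Q_1$–$P_0$, Johnson and Pitkäranta [6] proved velocity error estimates on rectangular grids by combining a weak stability estimate with a superapproximation property. Theirs is the closest earlier work that we know, and our upper bound follows their strategy. We are not aware of an earlier two-sided estimate for the $Q_1$–$Q_1$ pair, or of a proof that its velocities can fail to converge on rectangular grids.

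We determine the worst-case error up to constants for every quasi-uniform rectangular grid and every $\delta\in[0,1]$. On the grids used in the computations of [13], condition (A4) can be dropped. On general rectangular grids, no weight tending to zero preserves second order, and convergence for all data and grids holds if and only if $\delta/h^2\to\infty$. On randomly perturbed rectangular grids the unstabilized method has order one in the mean, so post-processing gains no order. We do not treat non-rectangular meshes or the pressure error.

Section 2 describes the discretization and states the results. Section 3 contains the estimates for the Stokes equations, and Section 4 transfers them to the control problem. Section 5 checks the assumption on the stabilization for concrete schemes. Section 6 analyzes three families of grids.

**2. Discretization and two-sided error estimates.** We use tensor product grids.

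**(H1)** For $k=1,\dots,d$, the nodes $0=x^k_0<\dots<x^k_{N_k}=1$ have widths $h^k_j=x^k_j-x^k_{j-1}\in[\sigma h,h]$, where $\sigma>0$ is fixed and $h\le 1/4$.

Let $X_h$ be the space of continuous piecewise multilinear functions and $V_h=(X_h\cap H^1_0(\Omega))^d$. For $\xi\in X_h$ we set

$$|\xi|_*=\sup_{0\ne z\in V_h}\frac{(\nabla\cdot z,\xi)}{\|\nabla z\|}.$$

**(H2)** The form $s_h$ is symmetric and positive semidefinite on $X_h$. With a fixed constant $c_s$, every $\xi\in X_h$ satisfies

$$s_h(\xi,\xi)\le c_sh^2\|\nabla\xi\|^2,\qquad h^2\|\nabla\xi\|^2\le c_s\big(|\xi|_*^2+s_h(\xi,\xi)\big).$$

This covers the stabilization used in [13], see Section 5. For $g\in Q$ and $0\le\delta\le1$ we seek $(v_h,p_h)\in V_h\times X_h$ with

$$(\nabla v_h,\nabla z)-(p_h,\nabla\cdot z)=(g,z),\qquad(\nabla\cdot v_h,\xi)+\delta s_h(p_h,\xi)=0 \tag{2.1}$$

for all $(z,\xi)\in V_h\times X_h$. After a change of sign the system is symmetric, and every element of its kernel has zero velocity. Hence (2.1) is solvable and $S_hg:=v_h$ is unique, even for $\delta=0$. The operator $S_h$ is self-adjoint on $Q$, and $\|\nabla S_hg\|\le\|g\|_{H^{-1}}$.

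Let $v=Sg$ and $p$ be the exact velocity and mean-free pressure for the load $g$. Since $\Omega$ is a convex polygon or polyhedron, we have [4, 7]

$$\|v\|_{H^2}+\|p\|_{H^1}\le C\|g\|. \tag{2.2}$$

The optimal control $\bar q$, with state $\bar v$ and adjoint state $\bar w$, is characterized by

$$\bar v=S(f+\bar q),\qquad\bar w=S(\bar v-v_d),\qquad\bar q=\Pi(-\bar w/\nu),$$

where $\Pi$ is the componentwise projection onto $[a,b]$. The discrete problem uses $S_h$ and cellwise constant controls. With $A_h$ denoting cellwise averaging, its solution is characterized by

$$\bar v_h=S_h(f+\bar q_h),\qquad\bar w_h=S_h(\bar v_h-v_d),\qquad\bar q_h=\Pi(-A_h\bar w_h/\nu).$$

The post-processed control is $\tilde q_h=\Pi(-\bar w_h/\nu)$. We write $\hat q,\hat w$ for the cellwise constant functions that agree with $\bar q,\bar w$ at the cell centers. Let $K_1$ be the union of the cells $T$ with $\bar q\notin H^2(T)^d$.

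**(H3)** $|K_1|\,\|\nabla\bar q\|_{L^\infty(K_1)}\le\kappa h$ with a fixed constant $\kappa$.

For Lipschitz continuous $\bar q$, as in [13], this follows from assumption (A7) of that paper.

We now define the quantity that governs the error. Let $\Theta_k:\mathbb R\to\mathbb R$ be continuous, linear on each cell, constant on $(-\infty,0]$ and on $[1,\infty)$, and such that

$$\Theta_k(x^k_i)=\frac1h\sum_{j=1}^i(-1)^j(h^k_j)^2 .$$

Thus $\Theta_k'=(-1)^jh_j^k/h$ on the $j$-th cell, and $|\Theta_k'|\le1$. Let $(\Theta_k)_I$ be the mean over an interval $I\subset\mathbb R$. We set

$$\ell=\min\Big(\frac14,\frac h{\sqrt\delta}\Big),\qquad\beta^2=\max_k\ \sup_{|I|\le\ell}\ \frac1{|I|}\int_I|\Theta_k-(\Theta_k)_I|^2dx,\qquad\eta=h+\beta, \tag{2.3}$$

with $\ell=1/4$ for $\delta=0$.

Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\sigma$ and $c_s$. In statements on the control problem they may also depend on $\nu,a,b,\kappa$. They never depend on $h$ or $\delta$.

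THEOREM 2.1. *Let (H1) and (H2) hold and $0\le\delta\le1$. Then*

$$\|S-S_h\|_{Q\to Q}\asymp\eta^2,\qquad\|\nabla(S-S_h)g\|\lesssim\eta\|g\|\quad\text{for all }g\in Q.$$

THEOREM 2.2. *Let (H1) and (H2) hold and $0\le\delta\le1$.*

*(i) If (H3) holds, then*

$$\|\bar q_h-\hat q\|+\|\bar v-\bar v_h\|+\|\bar w-\bar w_h\|+\|\bar q-\tilde q_h\|\lesssim\eta^2(1+\|f\|+\|v_d\|).$$

*(ii) If $a<0<b$, then for every grid and every $\delta$ there are data with $\|f\|+\|v_d\|\le1$ and $K_1=\emptyset$ such that $\|\bar q-\tilde q_h\|\gtrsim\eta^2$.*

The data in (ii) depend on the grid and on $\delta$. The next theorem evaluates $\eta$ and gives lower bounds for fixed data. We consider three families, where the stated condition is imposed in every direction.

- *Paired grids:* the number of cells is even and $h_{2j-1}=h_{2j}$. These are the uniform refinements of rectangular grids, as in [13, Section 5].
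- *Alternating grids:* $N$ is even, $h_j=(1+(-1)^j\theta)/N$ with $0\le\theta\le1/2$, and $h=(1+\theta)/N$.
- *Random grids:* $x_i=(i+\omega_i)/N$ for $0<i<N$, and $h=3/(2N)$. The $\omega_i$ are independent and uniformly distributed on $[-\theta,\theta]$, with a fixed $\theta\in(0,1/4]$.

THEOREM 2.3. *Let (H1) and (H2) hold and $0\le\delta\le1$.*

*(i) On paired grids, $\eta\le2h$.*

*(ii) On alternating grids, $\eta^2\asymp h^2+\rho$, where $\rho=\theta^2h^2/(h^2+\delta)$. For all fixed data with $\bar w\ne0$,*

$$\|\bar v-\bar v_h\|+\|\bar w-\bar w_h\|\ge c\rho-Ch^2. \tag{2.4}$$

*If $a<0<b$, there are fixed data $f,v_d\in C_c^\infty(\Omega)^d$ with $K_1=\emptyset$ and*

$$\|\bar q-\tilde q_h\|\ge c\rho-Ch^2. \tag{2.5}$$

*The constants in (2.4) and (2.5) depend on the data, but not on $\theta$.*

*(iii) On random grids with $\delta=0$, we have $\mathbb E\,\eta^2\asymp h$, and the statements (2.4) and (2.5) hold for the expected errors with $\rho=h$. Here the constants also depend on $\theta$.*

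REMARK 2.4. *Since $|\Theta_k'|\le1$, we always have $\eta^2\lesssim\ell^2\asymp\min(1,h^2/\delta)$. Alternating grids attain this bound for every fixed $\theta>0$, however small. For $\delta=0$ and $\theta=N^{-\alpha}/2$ with $0\le\alpha\le1$, the order is $2\alpha$. Thus every order in $[0,2]$ occurs.*

**3. Finite element estimates.** We assume (H1) and (H2) throughout, and begin in one variable, omitting the index $k$.

Let $X$ be the space of continuous piecewise linear functions, with hat functions $\lambda_i$ and nodal values $\xi_i$. Let $X_0=X\cap H^1_0(0,1)$, and let $Y$ be the space of piecewise constants. We denote by $P$ and $A$ the $L^2$-projections onto $X_0$ and $Y$, and put

$$D\xi=P\xi'\quad(\xi\in X),\qquad[y]^2=\frac1h\sum_{i=1}^{N-1}|y_{i+1}-y_i|^2\quad(y\in Y).$$

Since $(\xi',\lambda_i)=(\xi_{i+1}-\xi_{i-1})/2$ for $0<i<N$, we have

$$\|D\xi\|^2\asymp\frac1h\sum_{i=1}^{N-1}|\xi_{i+1}-\xi_{i-1}|^2. \tag{3.1}$$

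Let $\chi\in X$ have the values $\chi_i=(-1)^i$. Define $B:X\to Y$ by $(B\xi)_j=(-1)^j(\xi_j-\xi_{j-1})/2$. The jumps of $A\xi$ and $B\xi$ at $x_i$ both have modulus $|\xi_{i+1}-\xi_{i-1}|/2$. Hence

$$\xi=A\xi+\chi B\xi,\qquad[A\xi]=[B\xi]\asymp\|D\xi\|,\qquad\|B\xi\|\lesssim h\|\xi'\|\lesssim\|\xi\|. \tag{3.2}$$

For $z\in X$, the integral of $z\chi$ over the $j$-th cell is $(-1)^jh_j^2z'/6$. This is how $\Theta$ enters:

$$(z,\chi y)=\frac h6(\Theta'z',y)\qquad(z\in X,\ y\in Y). \tag{3.3}$$

We need three more operators. The nodal interpolation $L$ satisfies $(Lu)'=Au'$. The operator $\Lambda:Y\to X$, given by $(\Lambda y)_i=y_{\max(i,1)}$, satisfies

$$\|\Lambda y\|\lesssim\|y\|,\qquad\|(\Lambda y)'\|+h^{-1}\|y-\Lambda y\|\lesssim[y]. \tag{3.4}$$

Finally, divide the cells into consecutive blocks $K$ of two or three cells. Choose a hat function $\lambda_K$ belonging to an interior node of $K$, and set

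$$Mu=Pu+\sum_K\frac{\int_K(u-Pu)\,dx}{\int_K\lambda_K\,dx}\,\lambda_K\in X_0 .$$

Then $u-Mu$ has mean zero on each block, and $\|Mu-Pu\|\lesssim\|u-Pu\|$. In particular, $M$ is bounded in $L^2$. Comparing $Mu$ with $Lu$ and using the inverse inequality, we obtain for $u\in H^1_0(0,1)$, whenever the right-hand sides are finite,

$$\|u-Mu\|+h\|(u-Mu)'\|\lesssim h^m\|u^{(m)}\|\quad(m=1,2),\qquad[(Mu)']\lesssim\|u''\|. \tag{3.5}$$

The last bound uses $[Au']\lesssim\|u''\|$ and $[y]\lesssim\|y\|/h$.

In several variables, a subscript indicates the variable in which such an operator acts. Operators in different variables commute, and the one-dimensional estimates carry over by Fubini's theorem.

LEMMA 3.1. *There is a linear map $R:X\to X$ with $PR=P$ and*

$$\|R\xi\|\lesssim\|P\xi\|,\quad\|\xi-R\xi\|\lesssim h\|D\xi\|,\quad\|DR\xi\|\lesssim\|D\xi\|,\quad\|(R\xi)'\|\lesssim\|\xi'\|.$$

*Proof.* Let $W=\{\xi\in X:\xi_0=\xi_2,\ \xi_N=\xi_{N-2}\}$. For $\xi\in W$ and $0<i<N$,

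$$(\xi,\lambda_i)=\tfrac13(h_i+h_{i+1})\big(\xi_i+(\mathsf K\xi)_i\big),$$

where $\mathsf K$ is a nonnegative tridiagonal matrix that acts on the interior values and has row sums $1/2$. The matrix $\mathsf K^n$ has row sums $2^{-n}$ and column sums at most $(2n+1)2^{-n}$. Its Euclidean norm is therefore at most $(2n+1)^{1/2}2^{-n}$. The Neumann series shows that $\|\xi\|\lesssim\|P\xi\|$ on $W$.

Since $\dim W=\dim X_0$, we may define $R=(P|_W)^{-1}P$. This gives $PR=P$ and the first estimate. For $\xi\in X$, let $\xi^W\in W$ have the same interior values. Then $\xi-R\xi=(1-R)(\xi-\xi^W)$, and $\|\xi-\xi^W\|\lesssim h\|D\xi\|$ by (3.1). This gives the second estimate. The other two follow from it by the inverse inequality and $\|D\xi\|\le\|\xi'\|$. $\square$

The following lemma replaces the inf-sup condition. We write $|\xi|_\delta^2=|\xi|_*^2+\delta s_h(\xi,\xi)$.

LEMMA 3.2. *Every $\xi\in X_h$ has a decomposition $\xi=\xi^0+\xi^1+\xi^2$ in $X_h$ with $|\xi^2|_*=0$ and*

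$$h\sum_k\|D_k\xi^0\|+h\sqrt\delta\,\|\nabla\xi^0\|+\|\xi^1\|\lesssim|\xi|_\delta .$$

*Proof.* Expand $\xi=\prod_k(R_k+(1-R_k))\xi$. Let $\xi^0$, $\xi^1$, and $\xi^2$ collect the terms with no, one, and at least two factors $1-R_k$, respectively.

For any $k$, each term of $\xi^2$ contains a factor $1-R_l$ with $l\ne k$. Since $P(1-R)=0$, we get $(\partial_k\xi^2,z_k)=0$ for all $z\in V_h$. Thus $|\xi^2|_*=0$.

Let $z$ be the $L^2$-projection of $\nabla\xi$ onto $V_h$, so that $z_k=D_k\prod_{l\ne k}P_l\,\xi$. From $\|z\|^2=-(\nabla\cdot z,\xi)\lesssim h^{-1}\|z\|\,|\xi|_*$ we obtain $h\|z\|\lesssim|\xi|_*$. Lemma 3.1, applied in each variable, gives

$$\|D_k\xi^0\|\lesssim\|z_k\|,\qquad\|\xi^1\|\lesssim h\|z\|,\qquad\|\nabla\xi^0\|\lesssim\|\nabla\xi\|.$$

Finally, $h\sqrt\delta\|\nabla\xi\|\lesssim|\xi|_\delta$ by (H2) and $\delta\le1$. $\square$

We put $\mu=\sqrt\delta/h$ and $\|\varphi\|_\mu=\|\nabla\varphi\|+\mu\|\varphi\|$. The next estimate is a localized form of the duality between Jacobians and functions of bounded mean oscillation due to Coifman, Lions, Meyer, and Semmes [3]. For the necessity of such conditions for the boundedness of first order forms, see Maz'ya and Verbitsky [9]. Our case has an elementary proof.

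LEMMA 3.3. *Let $U,\varphi\in H^1((0,1)^2)$, with $U=0$ for $y\in\{0,1\}$. Then, for each $\Theta=\Theta_k$,*

$$|(\Theta'(x)\,\partial_yU,\varphi)|\lesssim\beta\,\|\nabla U\|\,\|\varphi\|_\mu .$$

*Proof.* Let $F,G\in H^1(0,1)$ be extended to $(-1,2)$ by reflection, and let $0<r\le\ell$. Choose functions $\zeta_I$ that sum to one on $[0,1]$, are supported in intervals $I\subset[-1,2]$ of length $r$ with bounded overlap, and satisfy $|\zeta_I|+r|\zeta_I'|\lesssim1$.

With $n_I(F)=\|F'\|_{L^2(I)}+r^{-1}\|F\|_{L^2(I)}$, we have $\|F\|_{L^\infty(I)}\lesssim r^{1/2}n_I(F)$. Therefore

$$\Big|\int_I\Theta'\zeta_IFG\,dx\Big|=\Big|\int_I(\Theta-\Theta_I)(\zeta_IFG)'dx\Big|\lesssim\beta r\,n_I(F)\,n_I(G).$$

Since $\Theta'=0$ outside $[0,1]$, summation gives

$$|(\Theta'F,G)|\lesssim\beta\,(r\|F'\|+\|F\|)(\|G'\|+r^{-1}\|G\|). \tag{3.6}$$

Expand $U=\sum_{n\ge1}U_n(x)\sqrt2\sin n\pi y$ and $\varphi=\varphi_0(x)+\sum_{n\ge1}\varphi_n(x)\sqrt2\cos n\pi y$. The expression to be estimated is $\sum_{n\ge1}n\pi(\Theta'U_n,\varphi_n)$. We apply (3.6) with $r=\min(1/n,\ell)$, so that $nr\le1$ and $1/r\le4n+\mu$. The $n$-th term is bounded by

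$$C\beta\,(\|U_n'\|+n\|U_n\|)\big(\|\varphi_n'\|+(n+\mu)\|\varphi_n\|\big).$$

The Cauchy–Schwarz inequality and Parseval's identity finish the proof. $\square$

LEMMA 3.4. *Let $x,y$ be two of the variables, $u\in H^2\cap H^1_0((0,1)^2)$, and let $\xi$ be continuous and piecewise bilinear. With $E=M-A$,*

$$|(A_yE_x\partial_yu,\xi)|\lesssim h\eta\,\|u\|_{H^2}\big(\|D_x\xi\|+\|D_y\xi\|+\sqrt\delta\,\|\partial_x\xi\|\big).$$

*Proof.* Denote the last factor by $m$. Put $U=\partial_xM_xu$ and $\varphi=B_xA_y\xi$. By (3.2) and (3.3),

$$(A_yE_x\partial_yu,\xi)=\big((M_x-1)\partial_yu,\,A_xA_y\xi\big)+\frac h6(\Theta'\partial_yU,\varphi). \tag{3.7}$$

The function $\partial_yu$ vanishes for $x\in\{0,1\}$, so $\|(M_x-1)\partial_yu\|\lesssim h\|u\|_{H^2}$. Moreover, $(M_x-1)\partial_yu$ has mean zero on each block in $x$. By (3.2), $A_xA_y\xi$ differs from its block means by at most $Ch\|D_x\xi\|$ in $L^2$. Hence the first term of (3.7) is bounded by $Ch^2\|u\|_{H^2}m$.

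For the second term, let $\tilde U=\Lambda_xU$ and $\tilde\varphi=\Lambda_x\Lambda_y\varphi$. Both $U$ and $\tilde U$ vanish for $y\in\{0,1\}$. From (3.2), (3.4), and (3.5) we obtain

$$\|\partial_yU\|+\|\nabla\tilde U\|+h^{-1}\|U-\tilde U\|\lesssim\|u\|_{H^2},\qquad\|\tilde\varphi\|_\mu+h^{-1}\|\varphi-\tilde\varphi\|\lesssim m.$$

Integration by parts in $y$ gives

$$(\Theta'\partial_yU,\varphi)=(\Theta'\partial_yU,\varphi-\tilde\varphi)-(\Theta'(U-\tilde U),\partial_y\tilde\varphi)+(\Theta'\partial_y\tilde U,\tilde\varphi).$$

Since $|\Theta'|\le1$, the first two terms are bounded by $Ch\|u\|_{H^2}m$. By Lemma 3.3, the third is bounded by $C\beta\|u\|_{H^2}m$. $\square$

LEMMA 3.5. *Let $v\in(H^2\cap H^1_0)(\Omega)^d$ with $\nabla\cdot v=0$. There is $z\in V_h$ such that*

$$\|\nabla(v-z)\|\lesssim h\|v\|_{H^2},\qquad|(\nabla\cdot z,\xi)|\lesssim\eta\,\|v\|_{H^2}|\xi|_\delta\quad\text{for all }\xi\in X_h.$$

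*Proof.* We write the proof for $d=3$, with $\{k,l,m\}=\{1,2,3\}$. For $d=2$, the operators $A_m$ and $M_m$ are replaced by the identity. Set $z_k=L_kM_lM_mv_k$. Then

$$\partial_kz_k=A_kM_lM_m\partial_kv_k,$$

$$\partial_l(z_k-v_k)=\partial_lM_lM_m(L_k-1)v_k+M_m\partial_l(M_l-1)v_k+(M_m-1)\partial_lv_k .$$

Tangential derivatives of $v$ vanish on each face, so (3.5) applies to $\partial_kv_k$ in the variables $x_l,x_m$, and to $\partial_lv_k$ in $x_m$. In the first term of the second line we use the inverse inequality in $x_l$ and $\|(L_k-1)v_k\|\lesssim h^2\|v\|_{H^2}$. This proves the first estimate.

We now subtract $A_1A_2A_3\nabla\cdot v=0$ from $\nabla\cdot z$ and use

$$M_lM_m-A_lA_m=E_lM_m+A_lE_m.$$

This writes $\nabla\cdot z$ as a sum of terms of the form $A_kE_l\partial_ku$, where $u$ arises from $v_k$ by applying $A$ or $M$ in the remaining variable. Both operators are bounded in $L^2$. We apply Lemma 3.4 to $\xi^0$ in the variables $(x_l,x_k)$ and integrate over the remaining variable. With Lemma 3.2 this gives

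$$|(\nabla\cdot z,\xi^0)|\lesssim\eta\|v\|_{H^2}|\xi|_\delta .$$

Finally, $|(\nabla\cdot z,\xi^1)|=|(\nabla\cdot(z-v),\xi^1)|\lesssim h\|v\|_{H^2}|\xi|_\delta$ and $(\nabla\cdot z,\xi^2)=0$. $\square$

For a load $g$, we define the energy error $e=e(g)\ge 0$ by

$$e^2=\|\nabla(v-v_h)\|^2+\delta s_h(p_h,p_h).$$

LEMMA 3.6. *For all $g\in Q$,*

$$e\lesssim\eta\|g\|,\qquad\big|(g,(S-S_h)g)-e^2\big|\lesssim h\|g\|\,e. \tag{3.8}$$

*Proof.* Let $p_I\in X_h$ be a Clément interpolant of $p$. By (2.2) and (H2),

$$\|p-p_I\|+s_h(p_I,p_I)^{1/2}\lesssim h\|g\|.$$

Take $z$ from Lemma 3.5, and put $y=v_h-z$, $\xi=p_h-p_I$, and $\mathcal E^2=\|\nabla y\|^2+\delta s_h(\xi,\xi)$. Subtracting the exact and discrete momentum equations gives

$$|(\nabla y,\nabla\psi)-(\xi,\nabla\cdot\psi)|\lesssim h\|g\|\,\|\nabla\psi\|\qquad(\psi\in V_h).$$

In particular, $|\xi|_\delta\lesssim\mathcal E+h\|g\|$. By (2.1),

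$$(\xi,\nabla\cdot y)=-\delta s_h(\xi,\xi)-\delta s_h(p_I,\xi)-(\nabla\cdot z,\xi).$$

Taking $\psi=y$ and using Lemma 3.5, we get $\mathcal E^2\lesssim\eta\|g\|(\mathcal E+h\|g\|)$. The first assertion follows.

For the second, we have

$$\|\nabla v\|^2=(g,v),\qquad\|\nabla v_h\|^2+\delta s_h(p_h,p_h)=(g,v_h),\qquad(\nabla v,\nabla v_h)=(g,v_h)+(p,\nabla\cdot v_h).$$

Hence $(g,v-v_h)-e^2=2(p,\nabla\cdot v_h)$. It remains to note that

$$(p,\nabla\cdot v_h)=(p-p_I,\nabla\cdot(v_h-v))-\delta s_h(p_h,p_I)$$

is bounded in modulus by $Ch\|g\|e$. $\square$

The lower bounds come from testing the discrete continuity equation with a modulated copy of the spurious pressure $\chi$.

LEMMA 3.7. *For all $g\in Q$, $\varphi\in H^1(\Omega)$, and $k=1,\dots,d$,*

$$|(\Theta_k'(x_k)\,\partial_k^2v_k,\varphi)|\lesssim(e+h\|g\|)\,\|\varphi\|_\mu .$$

*Proof.* Let $k=1$. Take a Clément interpolant $\varphi_h\in X_h$ with

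$$\|\varphi_h\|\lesssim\|\varphi\|,\qquad\|\nabla\varphi_h\|+h^{-1}\|\varphi-\varphi_h\|\lesssim\|\nabla\varphi\|.$$

Let $\xi\in X_h$ be the nodal interpolant of $\chi(x_1)\varphi_h$. Then $A_1\xi=B_1\varphi_h$ and $B_1\xi=A_1\varphi_h$. The function $\partial_1v_{h,1}$ is piecewise constant in $x_1$, and hence orthogonal to $\chi A_1\varphi_h$. We use (3.2), integrate by parts in $x_l$, and apply (3.3) to obtain

$$(\nabla\cdot v_h,\xi)=(\nabla\cdot v_h,B_1\varphi_h)-\frac h6\sum_{l\ne1}(\Theta_1'\partial_1v_{h,l},\partial_lA_1\varphi_h).$$

The left side equals $-\delta s_h(p_h,\xi)$. By (H2) and the inverse inequality, it is bounded by $Ce\sqrt\delta\|\varphi\|$. The first term on the right is bounded by $Ceh\|\nabla\varphi\|$, because $\|\nabla\cdot v_h\|\lesssim e$. We divide by $h$ and replace $v_h$ by $v$ in the sum, at a cost of $Ce\|\nabla\varphi\|$. This gives

$$\Big|\sum_{l\ne1}(\Theta_1'\partial_1v_l,\partial_lA_1\varphi_h)\Big|\lesssim e\|\varphi\|_\mu .$$

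Since $\partial_1v_l=0$ for $x_l\in\{0,1\}$ and $\nabla\cdot v=0$, the sum equals $(\Theta_1'\partial_1^2v_1,A_1\varphi_h)$. Replacing $A_1\varphi_h$ by $\varphi$ costs $Ch\|g\|\|\nabla\varphi\|$. $\square$

*Proof.* (Theorem 2.1) Since $S-S_h$ is self-adjoint, both upper bounds follow from (3.8). The same formula gives

$$e(g)^2\lesssim\|g\|\,\|(S-S_h)g\|+h^2\|g\|^2. \tag{3.9}$$

We first show that $\|S-S_h\|\gtrsim h^2$. Fix a nonzero divergence-free field in $C_c^\infty((0,1)^d)^d$. Let $u$ be its rescaled copy in a cube of side $\sigma h$ contained in one cell. Put $v=\Delta u$ and $g=-\Delta v$, normalized so that $\|g\|=1$. Multilinear functions are harmonic, so $v$ and $g$ are orthogonal to $V_h$. Therefore

$$Sg=v,\qquad S_hg=S_hv=0,\qquad\|v\|\asymp h^2. \tag{3.10}$$

It remains to show that $\beta^2\lesssim\|S-S_h\|+h^2$. By symmetry we consider $\Theta=\Theta_1$. Let $I$ be an interval of length $r\le\ell$, and let $\beta_I^2=r^{-1}\int_I|\Theta-\Theta_I|^2dx$.

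Define $G\in H^1_0(I)$ by $G'=\Theta_I-\Theta$, and extend it by zero. Then

$$\int_0^1\Theta'G\,dx=r\beta_I^2,\qquad\|G'\|+r^{-1}\|G\|\lesssim r^{1/2}\beta_I .$$

The closed $r$-neighborhood $I^*$ of $I$ has length at most $3/4$, so it contains at most one of the points $0$ and $1$. Let $x_*$ be this point if there is one, and the center of $I$ otherwise. Let $\psi_1$ be the product of $(x-x_*)^2/2$ and a smooth cutoff at scale $r$ that equals one on $I$ and is supported in $I^*$. Then $\psi_1=\psi_1'=0$ at $0$ and $1$, $\psi_1''=1$ on $I$, and $|\psi_1^{(m)}|\lesssim r^{2-m}$ for $m\le3$.

Fix $0\ne\psi_0\in C_c^\infty(0,1)$, and put $\psi_2(t)=\psi_0(t/r)$. Omitting the third factor and component if $d=2$, we set

$$\psi=\psi_1(x_1)\psi_2(x_2)\psi_0(x_3),\qquad v=(\partial_2\psi,-\partial_1\psi,0),\qquad\varphi=G(x_1)\psi_2'(x_2)\psi_0(x_3).$$

Then $v=Sg$ for $g=-\Delta v$. The third derivatives of $\psi$ are $O(1/r)$ on a support of measure $O(r^2)$, so $\|g\|\lesssim1$. Since $\|\psi_2'\|^2\asymp r^{-1}$, $\|\psi_2''\|^2\asymp r^{-3}$, and $\mu r\le1$, we have

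$$(\Theta'\partial_1^2v_1,\varphi)\asymp\beta_I^2,\qquad\|\varphi\|_\mu\lesssim\beta_I .$$

Lemma 3.7 gives $\beta_I\lesssim e(g)+h$. By (3.9), $\beta_I^2\lesssim\|S-S_h\|+h^2$. Taking the supremum over $I$ completes the proof. $\square$

**4. Superconvergence and its limits.** For the upper bound we use the comparison with center values from [11, 13]. We apply the exact operator $S$ to $\bar q-\hat q$. This avoids the discrete $H^2$- and $L^\infty$-bounds for $S_h$ that are derived in [13] from (A4).

*Proof.* (Theorem 2.2(i)) Let $m=1+\|f\|+\|v_d\|$, so that $\|\bar w\|_{H^2}+\|\bar q\|_{H^1}\lesssim m$.

On a cell $T$, the difference between the mean and the center value of $u\in H^2(T)$ has $L^2(T)$-norm at most $Ch^2|u|_{H^2(T)}$. On cells outside $K_1$, the projection formula gives $|\bar q|_{H^2(T)}\le|\bar w|_{H^2(T)}/\nu$. By (H3), $\|A_h\bar q-\hat q\|_{L^1(K_1)}\lesssim h^2$. Since $H^2\subset L^\infty$, every $\psi\in H^2(\Omega)^d$ satisfies

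$$|(\bar q-\hat q,\psi)|\le|(\bar q-A_h\bar q,\psi-A_h\psi)|+|(A_h\bar q-\hat q,\psi)|\lesssim mh^2\|\psi\|_{H^2}.$$

By (2.2) and duality, $\|S(\bar q-\hat q)\|\lesssim mh^2$.

Put $v^*=S_h(f+\hat q)$ and $w^*=S_h(v^*-v_d)$. Then

$$\bar v-v^*=S(\bar q-\hat q)+(S-S_h)(f+\hat q),\qquad\bar w-w^*=(S-S_h)(\bar v-v_d)+S_h(\bar v-v^*).$$

By Theorem 2.1, both differences have norm at most $Cm\eta^2$.

Let $y=\bar q_h-\hat q$. The projection formulas give $(\hat w+\nu\hat q,y)\ge0$ and $(\bar w_h+\nu\bar q_h,y)\le0$. Hence

$$\nu\|y\|^2\le(\hat w-\bar w_h,y)=(\hat w-A_h\bar w,y)+(\bar w-w^*,y)-\|S_hy\|^2\le Cm\eta^2\|y\|.$$

This bounds $\|y\|$. The remaining estimates follow from $\bar v_h-v^*=S_hy$, $\bar w_h-w^*=S_h^2y$, and the Lipschitz continuity of $\Pi$. $\square$

For the lower bound we must show that neither the optimization nor the projection $\Pi$ hides the error of $S_h$.

LEMMA 4.1. *Let $a<0<b$. There is $t_0>0$, independent of $h$ and $\delta$, with the following property. For $\|g\|\le1$ and $0<t\le t_0$, the data*

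$$f=\frac t\nu Sg,\qquad v_d=-tg \tag{4.1}$$

*satisfy $\|f\|+\|v_d\|\le1$, $\bar q=-f$, $K_1=\emptyset$, and*

$$\|\bar q-\tilde q_h\|\ge t\big(c\|(S-S_h)g\|-Ch^2-Ct\eta^2\big). \tag{4.2}$$

*Proof.* By (2.2), we have $a/2\le-f\le b/2$ and $\|f\|+\|v_d\|\le1$ for small $t_0$. Then $\bar q=-f$, $\bar v=0$, $\bar w=tSg$ solve the optimality system. The error $\varepsilon=\bar w_h-\bar w$ satisfies

$$\varepsilon=S_h^2(\bar q_h-\bar q)-t(S-S_h)g.$$

Since $A_h\bar q=\Pi(-A_h\bar w/\nu)$, we have $\|\bar q_h-A_h\bar q\|\le\|\varepsilon\|/\nu$. Moreover, $\|A_h\bar q-\bar q\|_{H^{-1}}\lesssim th^2$. Thus $\|S_h^2(\bar q_h-\bar q)\|_{H^1}\lesssim\|\varepsilon\|+th^2$. With Theorem 2.1 we conclude that

$$t\|(S-S_h)g\|\lesssim\|\varepsilon\|+th^2,\qquad\|\varepsilon\|_{H^1}\lesssim\|\varepsilon\|+t\eta. \tag{4.3}$$

Comparing the discrete cost of $\bar q_h$ with that of the zero control gives $\|\bar v_h-v_d\|\lesssim t$. Hence $\|\varepsilon\|\lesssim t$.

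Let $\gamma=\frac12\min_i\min(|a_i|,b_i)$. Since $\tilde q_h=\Pi(\bar q-\varepsilon/\nu)$, each component satisfies

$$|(\tilde q_h-\bar q)_i|\ge\min\Big(\frac{|\varepsilon_i|}\nu,\gamma\Big)\ge\frac{|\varepsilon_i|}\nu-\frac{|\varepsilon_i|^2}{\gamma\nu^2}.$$

The embedding $H^1\subset L^4$ and (4.3) yield, for small $t_0$,

$$\|\bar q-\tilde q_h\|\ge\frac{\|\varepsilon\|}\nu-C\big(\|\varepsilon\|^2+t^2\eta^2\big)\ge\frac{\|\varepsilon\|}{2\nu}-Ct^2\eta^2 .$$

The first inequality in (4.3) now gives (4.2). $\square$

*Proof.* (Theorem 2.2(ii)) By Theorem 2.1 there is $g$ with $\|g\|=1$ and $\|(S-S_h)g\|\gtrsim\eta^2$. For a sufficiently small fixed $t$, (4.2) gives $\|\bar q-\tilde q_h\|\ge c\eta^2-Ch^2$. This proves the assertion if $\eta\ge C_0h$ with a suitable constant $C_0$.

If $\eta<C_0h$, we use (4.1) with $t=t_0$ and the load $g$ from (3.10). Then $S_hf=S_hv_d=0$, so $\bar q_h=\bar w_h=\tilde q_h=0$. On the other hand, $\|\bar q\|\asymp h^2\asymp\eta^2$. $\square$

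**5. Verification of (H2) for concrete schemes.** The form $s_h(p,\xi)=h^2(\nabla p,\nabla\xi)$ of Brezzi and Pitkäranta [2] satisfies (H2) trivially. The form $(p-A_hp,\xi-A_h\xi)$ of Dohrmann and Bochev [5] is equivalent to it by the Poincaré and inverse inequalities.

The scheme used in [13] is the local projection method of Becker and Braack [1], with our $\delta$ in the role of the parameter $\delta_0$. Let all $N_k$ be even, and group the cells into patches of $2^d$ cells. We do not require that a patch be divided at its midpoint. The form is given by

$$s_h(\xi,\xi)=h^2\|\nabla\xi-G\|^2,$$

where $G$ is the patchwise mean of $\nabla\xi$. The first inequality of (H2) is clear.

For the second, let $\lambda$ be the sum of the hat functions belonging to the interior nodes of the patches, and put $z=\lambda G\in V_h$. Then $(z,G)\gtrsim\|G\|^2$ and $\|z\|+h\|\nabla z\|\lesssim\|G\|$. Therefore

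$$\|G\|^2\lesssim(z,\nabla\xi)+(z,G-\nabla\xi)\lesssim h^{-1}\|G\|\big(|\xi|_*+s_h(\xi,\xi)^{1/2}\big).$$

The triangle inequality completes the verification.

**6. Examples.** We prove Theorem 2.3, starting with a lower bound for a fixed load. The constants in bounds for a fixed load may depend on that load.

Let $g\in Q$ with $v=Sg\ne0$. Since $v$ vanishes on $\partial\Omega$, there is $k$ with $\partial_k^2v_k\ne0$. Fix $\varphi\in C_c^\infty(\Omega)$ with $(\partial_k^2v_k,\varphi)=1$. Integrating over the variables $x'$ other than $x_k$, we define

$$F(x_k)=\int\partial_k^2v_k\,\varphi\,dx'=\sum_{l\ne k}\int\partial_kv_l\,\partial_l\varphi\,dx'.$$

The first expression gives $\int_0^1F\,dx=1$, and the second shows that $F\in H^1_0(0,1)$. Since $\|\varphi\|_\mu\lesssim1/\ell$, Lemma 3.7 and (3.9) imply

$$\|(S-S_h)g\|\ge c\,\ell^2(\Theta_k',F)^2-Ch^2. \tag{6.1}$$

If $\bar w\ne0$, we may take $g=\bar v-v_d$. For this load, $(S-S_h)g=\bar w-\bar w_h-S_h(\bar v-\bar v_h)$, and hence

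$$\|(S-S_h)g\|\lesssim\|\bar v-\bar v_h\|+\|\bar w-\bar w_h\|. \tag{6.2}$$

**6.1. Paired grids.** Here $\Theta_k$ vanishes at every node with even index. Thus $|\Theta_k|\le h$ and $\beta\le h$, which proves (i).

The same argument gives $\eta\lesssim h$ whenever $\sum_j|h^k_{2j}-h^k_{2j-1}|\lesssim h$ for all $k$. This includes smoothly graded quasi-uniform grids.

**6.2. Alternating grids.** The mean of $\Theta_k'$ over two consecutive cells is $\tau=2\theta/(1+\theta)$. Hence

$$\Theta_k(x)=\tau\min(1,\max(0,x))+O(h)$$

uniformly on $\mathbb R$. It follows that $\eta\asymp h+\theta\ell$. Since $\theta^2\ell^2\asymp\rho$, this gives $\eta^2\asymp h^2+\rho$.

Furthermore,

$$(\Theta_k',F)=\tau-(\Theta_k-\tau x,F')=\tau+O(h).$$

By (6.1), every fixed $g$ with $Sg\ne0$ satisfies

$$\|(S-S_h)g\|\ge c\rho-Ch^2. \tag{6.3}$$

Together with (6.2), this proves (2.4).

For (2.5), take a divergence-free field $v\in C_c^\infty(\Omega)^d$ with $\|\Delta v\|=1$, and use the data (4.1) with $g=-\Delta v$. We insert (6.3) and $\eta^2\lesssim h^2+\rho$ into (4.2). For a sufficiently small $t$, independent of $h$, $\theta$, and $\delta$, we obtain (2.5). This proves (ii).

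**6.3. Random grids.** Let $\delta=0$, so that $\ell=1/4$. Put $\omega_0=\omega_N=0$ and $t_j=(1+\omega_j-\omega_{j-1})^2$. Then

$$\Theta_k(x_i)=\frac{4h}9\sum_{j\le i}(-1)^jt_j .$$

The $t_j$ are bounded and have a common mean for $1<j<N$. Those with even index are independent, and so are those with odd index. Doob's maximal inequality, applied to the two centered sums, gives $\mathbb E\max|\Theta_k|^2\lesssim h^2N\lesssim h$. Thus $\mathbb E\,\eta^2\lesssim h$.

For the lower bound, write $F_j=F(j/N)$. Since $F'\in L^1(0,1)$,

$$(\Theta_k',F)=\frac{4h}9Z+O(h),\qquad Z=\sum_{j=1}^N(-1)^jt_jF_j,$$

with a deterministic bound on the remainder. Let $s^2=\theta^2/3$ be the variance of $\omega_i$. All third order moments of the $\omega_i$ vanish, so

$$\mathbb E(Z\omega_i)=2s^2(-1)^i(F_i+F_{i+1})\qquad(0<i<N).$$

The variables $\omega_i/s$ are orthonormal, and $F$ is continuous and nonzero. For large $N$, Bessel's inequality gives

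$$\mathbb E\,Z^2\ge4s^2\sum_{i=1}^{N-1}(F_i+F_{i+1})^2\gtrsim N .$$

By (6.1), we obtain $\mathbb E\|(S-S_h)g\|\ge ch-Ch^2$, where enlarging $C$ covers the remaining values of $N$. Theorem 2.1 and $\eta\ge h$ then yield $\mathbb E\,\eta^2\gtrsim h$. Taking expectations in (6.2) and (4.2), with the data chosen as in Section 6.2, proves (iii). $\square$
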